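\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{Distributed Computation of Pure Nash Equilibria in Congestion Games Can Cost Nearly as Much as Centralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms for congestion games exchange short summaries of the congestion in place of the players' private data. This note asks how much communication this can save when an exact pure Nash equilibrium is required. We study games with $n$ players, $m$ resources, publicly known linear costs, and two privately known actions per player. For a suitable $m=\Theta(\log^3 n)$, we show that in the worst case any randomized algorithm must pass $\Omega(n)$ bits between two halves of the players. For these games, on every connected network, collecting all private data at one node minimizes worst-case total communication up to a polylogarithmic factor, among algorithms with polynomially many rounds. Moreover, every learning rule driven by the congestion vector needs $\Omega(n/\log^4 n)$ rounds in the worst case, while $n+2$ rounds suffice. The lower bounds lose only a factor $n^{o(1)}$ whenever $m=\omega(\log n)$ and $m\le n^{o(1)}$. In contrast, for $m=o(\log n)$, it is enough to send $n^{o(1)}$ bits per link.
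\end{abstract}

\section{Introduction}\label{sec_intro}

This note studies the amount of communication that a network of agents needs in order to compute a pure Nash equilibrium (NE) of a congestion game, when each agent knows only its own options.

For example, suppose that each vehicle in a large fleet must choose between two plans, and that each plan occupies some of a small number of shared channels. The vehicles could relay their plans to one node and let it compute an equilibrium. This seems wasteful. A vehicle can evaluate its plans from the congestion vector alone, that is, from the number of users of each channel, and this vector is short and easy to aggregate over a network.

Joint strategy fictitious play (JSFP) with inertia \cite{MAS} exploits this observation. Swenson, Eksin, Kar and Ribeiro \cite{SEKR} gave a distributed version in which neighbors exchange only estimates of the congestion vector. Its messages have $m$ entries, one per resource, whereas distributed fictitious play exchanges information on all $n$ players. Their results concern almost sure convergence, and they examine the effect of the network on convergence time by simulation. This leaves a basic question open. Does aggregation reduce the communication needed to reach equilibrium, or does it only spread that communication over more rounds?

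We answer this question for exact pure NE, in the worst case, and for all algorithms. The results concern games with public linear costs and two actions per player. (1) With $O(w^2\log n)$ resources, for any integer $w\ge2$, two halves of the players must exchange $\Omega(n^{1-1/w})$ bits. With $O(\log^3 n)$ resources the bound is $\Omega(n)$, which is the length of all private data up to a polylogarithmic factor. (2) In the latter case, on \emph{every} connected network, centralization has optimal total communication up to a polylogarithmic factor, among algorithms with polynomially many rounds. (3) In the same case, the best learning rule based on exact observation of the congestion vector needs $n$ rounds, up to a polylogarithmic factor. (4) The threshold for these effects is at $m\approx\log n$. For $m=o(\log n)$ it suffices to send $n^{o(1)}$ bits per link, and for $m=\omega(\log n)$ a balanced cut must carry $n^{1-o(1)}$ bits.

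Several lines of work are related. The work \cite{AE} reduces the communication of inertial best-response dynamics by letting agents withhold messages. Convergence times at most logarithmic in $n$ are known for load balancing on identical machines \cite{BFGGHM} and for approximate equilibria of symmetric congestion games \cite{ABFH}. Finding a pure NE of a congestion game is PLS-complete \cite{FPT}, also for linear costs \cite{ARV}, but this does not constrain communication. Communication lower bounds for equilibria of general games are proved in \cite{HM}. The closest results are \cite{BDN} and \cite{BR}. The work \cite{BDN} proves lower bounds for pure NE of potential games given by full utility tables. It also proves an $\Omega(\sqrt N)$ bound for local search on certain $N$-vertex graphs, where the square root is essentially optimal by the sampling algorithm of Aldous \cite{Aldous}. The work \cite{BR} treats mixed NE and shows that two-player congestion games with $m$ resources require $m^c$ bits for a constant $c>0$. These statements do not rule out communication polynomial in $m$ and $\log n$, which is what aggregation aims for. Our bound is exponential in $m$ for $m=O(\log n)$, and it goes beyond the square root of the input length to nearly the whole of it. The comparison with centralization on arbitrary networks follows \cite{CRR}, which made it for problems such as element distinctness. Other borrowed techniques are credited where they are used.

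Section \ref{sec_prelims} fixes the model. Section \ref{sec_cut} proves the basic lower bound for two groups of players. Section \ref{sec_total} applies it to total communication, and Section \ref{sec_rounds} to the number of rounds. Section \ref{sec_examples} locates the threshold and compares some networks, and Section \ref{sec_conclusion} concludes.

\section{Preliminaries}\label{sec_prelims}

Logarithms are to base $2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. Let $\psi(t):=t(t+1)/2$. On the integers,
\begin{equation}\label{eq_psi}
\psi\ge0,\qquad \psi(-1)=\psi(0)=0,\qquad \psi(t)-\psi(t-1)=t.
\end{equation}

A \emph{binary linear congestion game} has players $1,\dots,n$ and resources $R=\{1,\dots,m\}$. Player $i$ has two distinct actions $a_i^0,a_i^1\subseteq R$. For a joint action $a$, let $N_r(a)$ be the number of players using resource $r$, and call $N(a)=(N_r(a))_{r\in R}$ the \emph{congestion vector}. Resource $r$ has a positive integer \emph{slope} $\alpha_r$, and the utility of player $i$ is
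\[
u_i(a)=-\sum_{r\in a_i}\alpha_rN_r(a).
\]
A joint action is a \emph{pure NE} if no player gains by switching actions. It is \emph{strict} if every player loses by switching. When one player switches, her cost changes by the same amount as Rosenthal's potential \cite{Rosenthal},
\[
\Phi(a)=\sum_{r\in R}\alpha_r\psi(N_r(a)).
\]
Thus $a$ is a pure NE if and only if no single switch lowers $\Phi$.

We use the information structure of \cite{SEKR} with two-way links. We also grant the players extra knowledge and power, which only strengthens the lower bounds.

\begin{assumption}\label{a_network}
The players are the nodes of a connected undirected graph $G$. Each player knows $G$, her own index, all slopes, and her own two actions. In each synchronous round she may send a bit string, possibly empty, to each neighbor, and she then chooses an action. She observes nothing other than the messages sent to her. Memory and local computation are unlimited, and the players share a source of randomness.
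\end{assumption}

Fix $n$ and $m$. An algorithm \emph{finds an equilibrium in $T$ rounds} if, in every binary linear congestion game, the joint action in round $T$ is a pure NE with probability at least $2/3$. It does so \emph{with $C$ bits} if the messages of these rounds always have total length at most $C$. The players need not detect convergence. By Markov's inequality, dynamics that are absorbed at a pure NE in expected time at most $T$ in every game find an equilibrium in $3T$ rounds.

In a two-party \emph{protocol}, Alice and Bob hold private inputs, share randomness, and exchange bits. The \emph{cost} is the largest number of bits exchanged. A deterministic protocol of cost $C$ has at most $2^C$ transcripts, and the inputs that produce a given transcript form a product set. We use one external lower bound.

\begin{theorem}[unique disjointness \cite{KS,Razborov}]\label{thm_disj}
Alice and Bob hold strings in $\{0,1\}^N$, with the promise that there is at most one position where both are $1$. Any protocol that decides whether such a position exists, with error at most $1/3$ on every such input, has cost $\Omega(N)$.
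\end{theorem}

\section{Communication Between Two Groups of Players}\label{sec_cut}

All later lower bounds are derived from the next theorem.

\begin{theorem}\label{thm_main}
There are absolute constants $c_0,c_1,k_0>0$ with the following property. Let $k\ge k_0$, $w\ge2$, $n\ge2k$ and $m\ge c_1w^2\log k$ be integers, and let $U_A,U_B$ be disjoint sets of $k$ players. Then there is a family $\Gamma(X,Y)$ of binary linear congestion games with $n$ players and $m$ resources such that:

(i) The slopes do not depend on $(X,Y)$. The action sets of $U_A$ depend only on $X$, those of $U_B$ depend only on $Y$, and all others are fixed.

(ii) Every pure NE of every game in the family is strict.

(iii) Suppose Alice holds $X$, Bob holds $Y$, and Alice outputs actions for $U_A$. If for every $(X,Y)$ these actions are part of a pure NE of $\Gamma(X,Y)$ with probability at least $1/2$, then the protocol has cost at least $c_0k^{1-1/w}$.
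\end{theorem}

For $w=\lceil\log k\rceil$ the bound is $\Omega(k)$. Congestion games are weakly acyclic, so by (ii) the hard games satisfy the assumptions on the game made in \cite{SEKR}.

The proof has two parts. Lemma \ref{lem_list} gives a local search problem that is hard for two parties although its states are short. Lemma \ref{lem_game} turns such a problem into a congestion game in which large tables require many players but few resources.

\subsection{The Hidden List Problem}

The standard hard instance of local search is a hidden path whose end must be found. On a domain of size $K$, one can sample $\sqrt K$ points and walk from the best one \cite{Aldous}. To defeat this shortcut, we split each node of the path into $w$ additive shares, stored in unrelated places. Sampling then reveals a node only if it hits all $w$ shares.

Let $q=2^h$, let $K=q^4$, and let $\F$ be the field with $q$ elements. We call its elements \emph{words} and write them with $h$ bits. Assume that $K$ exceeds a sufficiently large absolute constant and that $2\le w\le\log K$. Put $\ell=8w+8$.

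There are $w$ arrays of $K$ \emph{cells} each. For each cell $c$, Alice holds $X_c$ and Bob holds $Y_c$, both in $\Lambda:=(\F\times\F^{34})^\ell$. We call $(X_c,Y_c)$ the \emph{contents} of $c$. They define a \emph{value} $v_c\in\F^\ell$ as follows. If the $\lambda$-th components of $X_c$ and $Y_c$ are $(x_0,x)$ and $(y_0,y)$, then
\begin{equation}\label{eq_value}
v_{c,\lambda}=x_0+y_0+\langle x,y\rangle.
\end{equation}
Every value arises from the same number of contents.

An \emph{address} $I$ is a set consisting of one cell from each array, and it is written with $4w$ words. The \emph{record} at $I$ is
\[
\rho(I):=\sum_{c\in I}v_c\in\F^\ell.
\]
We read a record as a \emph{pointer} (an address, $4w$ words), a \emph{level} (an integer in $\{0,\dots,K-1\}$, $4$ words), and a \emph{tag} ($4w+4$ words). If the tag is zero, let $S(I)$ be the pointer and $V(I)$ the level. Otherwise let $S(I)$ be the zero address and let $V(I)=0$. A \emph{solution} is an address $I$ with
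\[
V(S(I))\le V(I).
\]
A solution always exists, since any maximizer of $V$ is one.

\begin{lemma}\label{lem_list}
Any protocol in which Alice outputs a solution with probability at least $1/2$ on every input has cost $\Omega(wK^{1-1/w})$.
\end{lemma}

The proof relies on the following lemma, proved in the appendix. It says that a record planted at an unknown address is almost impossible to notice.

\begin{lemma}\label{lem_hidden}
For $j=1,\dots,w$, let $W_j$ be a set of at least $K/2$ cells of array $j$, and fix the contents of all cells outside $W=\bigcup_jW_j$. Fix $s\in\F^\ell$ and let $I$ be a uniformly random address contained in $W$. Under $P_0$, let the contents of $W$ be uniform and independent of $I$. Under $P_1$, given $I$, let them be uniform subject to $\rho(I)=s$. Consider a deterministic protocol of cost at most $C$, where $C\ge3\log K$. The laws of the pair $(I,\text{transcript})$ under $P_0$ and $P_1$ have total variation distance at most
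\[
\left(\frac{8C}{wK}\right)^w+\frac{2}{K^2}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem_list}]
Let $\Pi$ be such a protocol. We may assume that its cost is at most $wK^{1-1/w}/64$. For the analysis, append Alice's output, which has $w\log K$ bits, to the transcript. As $K$ is large, the transcript then has at most $C:=\lfloor wK^{1-1/w}/32\rfloor$ bits, and $C\ge3\log K$. For this $C$, the bound of Lemma \ref{lem_hidden} is at most
\[
\eta:=\frac1{16K}+\frac2{K^2}.
\]

Let $L=K/2$ and let $I_1$ be the zero address. Draw $I_2,\dots,I_L$ uniformly, subject to $I_1,\dots,I_L$ being pairwise disjoint, and put $I_{L+1}:=I_1$. For $1\le t\le L$, \emph{link $t$} is the constraint
\[
\rho(I_t)=(I_{t+1},\,t,\,0).
\]
For $E\subseteq[L]:=\{1,\dots,L\}$, let $H_E$ be the experiment that draws the addresses and then draws $(X,Y)$ uniformly subject to the links in $E$. Equivalently, the values are uniform subject to these links, and the contents are uniform given the values. Let $\pi(E)$ be the probability under $H_E$ that $\Pi$ outputs $I_L$.

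\emph{Step 1: $\pi([L])\ge2/5$.} Fix the addresses and let $I\notin\{I_1,\dots,I_L\}$. Either $I$ has a cell outside all the $I_t$, or it meets some $I_t$ in a nonempty proper subset. In both cases $\rho(I)$ is uniform, so its tag is zero with probability $K^{-w-1}$. There are $K^w$ addresses. Hence, with probability at least $1-1/K$, only $I_1,\dots,I_L$ have zero tags. In that event $S$ leads from level $0$ to level $1$, and from level $t$ to level $t+1$ for $t<L$, so $I_L$ is the only solution. Thus $\pi([L])\ge1/2-1/K\ge2/5$.

\emph{Step 2: $\pi([L]\setminus\{t\})\le1/10$ for $1\le t<L$.} We remove the links after $t$ one at a time. For $t<\tau\le L+1$, put
\[
E_\tau=\{1,\dots,t-1\}\cup\{\tau,\dots,L\}.
\]
Fix $\tau$ with $t<\tau\le L$, and compare $H_{E_\tau}$ with $H_{E_{\tau+1}}$. Condition on the randomness of $\Pi$, on all the drawn addresses other than $I_\tau$, and on the contents of their cells. These data have the same law in both experiments.

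The only link that points to $I_\tau$ is link $\tau-1$, and it is absent from both experiments. Therefore $I_\tau$ is conditionally uniform among the addresses formed from the remaining $K-L+1$ cells of each array. The record prescribed by link $\tau$ is fixed by the conditioning. The two conditional experiments are thus $P_1$ and $P_0$ of Lemma \ref{lem_hidden}. The event that the output is $I_L$ is determined by $I_\tau$ and the transcript, so
\[
|\pi(E_\tau)-\pi(E_{\tau+1})|\le\eta.
\]
Under $H_{E_{L+1}}$, the address $I_L$ is independent of $(X,Y)$ given the other addresses, so $\pi(E_{L+1})\le(2/K)^w$. Consequently,
\[
\pi([L]\setminus\{t\})=\pi(E_{t+1})\le(2/K)^w+L\eta\le\frac4{K^2}+\frac1{32}+\frac1K\le\frac1{10}.
\]

\emph{Step 3: reduction from disjointness.} We embed disjointness by random self-reduction, as in \cite{GP}, using the masking identity of \cite{Beaver}. Let Alice and Bob hold an instance $(b,b')$ of unique disjointness indexed by pairs $(t,j)$ with $1\le t<L$ and $1\le j\le w$. From shared randomness they draw the addresses, values $(\bar v_c)$ uniform subject to all $L$ links, and an independent uniform $\zeta\in\F^\ell$. If $c$ is the $j$-th cell of $I_t$ with $t<L$, put $b_c=b_{t,j}$ and $b'_c=b'_{t,j}$. For all other cells put $b_c=b'_c=0$.

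For each cell $c$ and component $\lambda$, they draw fresh shared uniform $\phi,\phi'\in\F^{34}$ and $\gamma\in\F$. Let $e_1$ be the first unit vector. Alice puts $u=b_c\zeta_\lambda e_1$ and Bob puts $u'=b'_ce_1$. Without communicating, they set
\begin{align*}
(x_0,x)&=\big(\gamma+\langle u+\phi,\phi'\rangle,\ u+\phi\big),\\
(y_0,y)&=\big(\gamma+\langle\phi,u'\rangle+\bar v_{c,\lambda},\ u'+\phi'\big).
\end{align*}
Since $\F$ has characteristic $2$, the right side of \eqref{eq_value} equals $\bar v_{c,\lambda}+\langle u,u'\rangle$. The triple $(x_0,x,y)$ is uniform. Hence the contents are uniform subject to
\[
v_c=\bar v_c+b_cb'_c\,\zeta\qquad\text{for all }c.
\]
If $b$ and $b'$ are disjoint, the addresses and contents have law $H_{[L]}$. If they meet at $(t,j)$, then $\zeta$ randomizes the record at $I_t$, and the law is $H_{[L]\setminus\{t\}}$.

The parties run $\Pi$, and Alice announces whether her output is $I_L$. By Steps 1 and 2, a constant number of independent repetitions decides the instance with error at most $1/3$. Theorem \ref{thm_disj} shows that $\Pi$ has cost $\Omega(wK)$, which proves the lemma.
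\end{IEEEproof}

\subsection{From Circuits to Congestion Games}

A \emph{circuit} is an acyclic network of Boolean wires and gates. A gate $g$ reads $d_g\ge1$ distinct wires and has a \emph{table} that assigns bits to its output wires for each input pattern. A table is \emph{balanced} if each output wire equals $1$ on exactly half of the patterns.

\begin{lemma}\label{lem_game}
Suppose a circuit computes $S:\{0,1\}^s\to\{0,1\}^s$ and, in binary, $V:\{0,1\}^s\to\{0,\dots,2^{s'}-1\}$, with all results on output wires of gates. Then there is a binary linear congestion game with $O(s+s'+\sum_gd_g)$ resources, with $2^{d_g+1}$ players for each gate $g$, and with $O(s)$ further players, such that:

(i) In every pure NE, the actions of the further players specify a string $\xi$ with $V(S(\xi))\le V(\xi)$. The rule for reading off $\xi$ does not depend on the tables.

(ii) Replacing the balanced table of a gate by another balanced table changes only the action sets of the players of that gate. In particular, it does not change the slopes.
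\end{lemma}

The use of two copies of the circuit that take turns comes from PLS-completeness proofs \cite{Krentel,SY}. The point here is that all $2^{d_g}$ rows of a table can share the same few resources.

\begin{IEEEproof}
We define the players and a potential, analyze its local minima, and then realize it with linear costs. The two actions of a player are written $1$ and $0$, or \emph{on} and \emph{off}. For $p\in\{0,1\}$ let $\bar p=1-p$.

\emph{Players.} There is a \emph{selector} player with action $z$, and we put $z_1=z$ and $z_0=1-z$. For each $p$ there are $s$ \emph{register} players with actions $\xi^p=(\xi^p_1,\dots,\xi^p_s)$. They supply the input wires of a copy $\calC_p$ of the circuit. The result wires of this copy are denoted by $S^p_j$ and $V^p_j$, where $V^p_j$ is the bit of weight $2^j$.

For each $p$ we add a set $\calD_p$ of $s+1$ \emph{comparison gates}, which admit only certain input patterns. For $j\le s$, the $j$-th one reads $S^p_j$ and $\xi^{\bar p}_j$, admits the patterns $00$ and $11$, and outputs $1$. The last one, $f_p$, reads these $s$ outputs and admits only the all-ones pattern. Gates of $\calC_0$ and $\calC_1$ admit every pattern. Fix a topological order of all gates.

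Each gate has one player for each pattern that it admits. Define the following counts.
\begin{itemize}
\item $o_g$ is the number of players of gate $g$ who are on.
\item For a wire $\omega$ read by $g$ and a bit $b$, $\inn_g(\omega,b)$ is the number of those players whose pattern has bit $b$ at $\omega$.
\item For an output wire $\omega$ of $g$, $\out(\omega,b)$ is the number of those players whose table row assigns $b$ to $\omega$.
\item For a register wire $\omega$, $\out(\omega,b)$ is the indicator that its register player plays $b$.
\end{itemize}

\emph{The potential.} Write $[P\le Q]:=\psi(P-Q)$. For $P,Q\in\{0,1\}$, this is a penalty equal to $1$ if $P>Q$ and to $0$ otherwise. Let $\beta=|\calC_0|+2s+3$, where $|\calC_0|$ is the number of gates of the circuit. The potential $\Psi$ contains the following \emph{soft terms}, for $p=0,1$:
\begin{align}
&[\out(S^p_j,b)\le\out(\xi^{\bar p}_j,b)], &&1\le j\le s,\ b\in\{0,1\},\label{t1}\\
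&\beta\,[o_g\le0], &&g\in\calC_p,\label{t2}\\
&\beta^2[z_p\le o_g]\quad\text{and}\quad\beta^2[o_{f_{\bar p}}\le o_g], &&g\in\calC_p,\label{t3}\\
&\beta^3[z_p\le o_g]\quad\text{and}\quad\beta^3[o_g\le z_p], &&g\in\calD_p,\label{t4}\\
&\beta^42^j[z_p\le\out(V^p_j,1)], &&0\le j<s'.\label{t5}
\end{align}
For each gate $g$, each wire $\omega$ read by $g$ and each bit $b$, it also contains the \emph{hard term}
\[
M_g\,[\inn_g(\omega,b)\le\out(\omega,b)].
\]
If $n_0$ is the number of players, then every bracket lies in $[0,n_0^2]$. Going backward through the gates, let $M_g$ be $1$ plus $n_0^2$ times the total weight of the soft terms and of the hard terms of later gates.

Fix a joint action at which no single switch lowers $\Psi$.

\emph{Consistency.} We claim that every gate $g$ has $o_g\le1$ and satisfies all its inequalities $\inn_g(\omega,b)\le\out(\omega,b)$. Suppose this holds for the gates before $g$. Then $\out(\omega,0)+\out(\omega,1)\le1$ for each wire $\omega$ read by $g$.

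If one of the inequalities for $g$ fails, switch off a player counted on its left side. Every hard term of $g$ that counts this player has $\inn_g\ge1\ge\out$. By \eqref{eq_psi}, none of these terms increases, and the violated one falls by at least $M_g$. Hard terms of earlier gates do not change, and all other terms together rise by less than $M_g$. This is a contradiction, so the inequalities hold. They leave at most one possible pattern for a player of $g$ who is on, so $o_g\le1$. The claim follows.

Call a joint action with the claimed properties \emph{consistent}. In such a joint action, call a gate \emph{on} if $o_g=1$. Call a wire \emph{live} if it is a register wire or an output of a gate that is on. A gate that is on has live inputs, and by induction every live wire carries its correct bit, given the registers. The hard terms vanish, and both arguments of every soft term are in $\{0,1\}$. Each of the following single switches preserves consistency:
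\begin{itemize}
\item turning on a gate that is off and whose inputs are live and form an admitted pattern;
\item turning off a gate whose outputs are read by no gate that is on;
\item flipping a register bit that is read by no gate that is on;
\item flipping the selector.
\end{itemize}
For these switches only the soft terms matter.

\emph{Reading off a solution.} Let $p$ be the index with $z_p=1$.

(a) \emph{All gates of $\calC_p$ are on.} Otherwise turn on the first one that is off. The terms \eqref{t3} fall by at least $\beta^2$, and the terms \eqref{t5} do not rise. The terms \eqref{t1} and \eqref{t2} rise by at most $s+\beta<\beta^2$, a contradiction.

(b) \emph{All gates of $\calD_{\bar p}$ are off.} Otherwise turn off the last one that is on. The terms \eqref{t4} fall and no term rises.

(c) \emph{The gate $f_p$ is on.} Suppose it is off. If some gate of $\calC_{\bar p}$ is on, then by (b) we can turn off the last such gate. This lowers \eqref{t2} and does not raise \eqref{t1}. The terms \eqref{t3} and \eqref{t5} that involve this gate stay zero, because $z_{\bar p}=o_{f_p}=0$. Hence all gates of $\calC_{\bar p}$ are off.

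Next suppose that $\xi^{\bar p}_j\ne S(\xi^p)_j$ for some $j$. Then the $j$-th gate of $\calD_p$ is off, so no gate that is on reads $\xi^{\bar p}_j$. By (a), flipping this bit lowers \eqref{t1}, and it changes no other term. Hence $\xi^{\bar p}=S(\xi^p)$.

We can therefore turn on the first gate of $\calD_p$ that is off. This lowers \eqref{t4} by $\beta^3$ and raises \eqref{t3} by at most $\beta^2|\calC_0|<\beta^3$. This contradiction proves (c).

(d) By (c) and consistency, all gates of $\calD_p$ are on, and so $\xi^{\bar p}=S(\xi^p)$. The argument of (a), applied to the second term in \eqref{t3}, shows that all gates of $\calC_{\bar p}$ are on as well. The terms \eqref{t5} sum to $\beta^4(2^{s'}-1-V(\xi^p))$. Flipping the selector changes this sum by
\[
\beta^4\big(V(\xi^p)-V(S(\xi^p))\big).
\]
It raises \eqref{t4} by $2(s+1)\beta^3<\beta^4$ and changes nothing else. Since the flip does not lower $\Psi$ and $V$ is integer valued, $V(S(\xi^p))\le V(\xi^p)$. We take $\xi=\xi^p$.

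\emph{Realization by linear costs.} Each term of $\Psi$ has the form $M\psi(P-Q)$, where $P$ and $Q$ are sums of indicators of actions of distinct players. Suppose the term involves $\nu$ players, of whom $\nu_0$ occur in $Q$. Introduce two resources $r,r'$. Each of these players uses $r$ in the action that makes $P-Q$ larger, and $r'$ in her other action. Then
\[
P-Q=N_r-\nu_0,\qquad N_{r'}=\nu-N_r.
\]
Set $\alpha_{r'}=M\nu_0/(\nu+1)$ and $\alpha_r=M-\alpha_{r'}>0$, and omit $r'$ if $\nu_0=0$. When $N_r$ goes from $j-1$ to $j$, the contribution of $r$ and $r'$ to $\Phi$ changes by
\[
\alpha_rj-\alpha_{r'}(\nu-j+1)=M(j-\nu_0).
\]
By \eqref{eq_psi}, this is also the change in $M\psi(P-Q)$. Thus $\Phi-\Psi$ is constant, and (i) follows. A common scaling makes the slopes integers. Every player occurs in some term, so her two actions are distinct. The number of terms is $O(s+s'+\sum_gd_g)$.

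Finally, the table of a gate affects only which of its own players are counted in $\out(\omega,b)$. For a balanced table the number of these players is fixed. Hence $M$, $\nu$ and $\nu_0$ are fixed for every term, which gives (ii).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm_main}}

It is enough to treat $w\le\frac12\log k$. Indeed, $w=\lfloor\frac12\log k\rfloor$ already gives a bound $\Omega(k)$, which covers all larger $w$ after $c_0$ is decreased.

We first describe a circuit for the maps $S,V$ of the hidden list problem. For each array, one gate maps the $\log K$ bits that name a cell $c$ to $X_c$, and another maps them to $Y_c$. Call these the gates of Alice and of Bob. To balance their tables, give each an extra input bit that is added modulo $2$ to all its outputs, and feed this bit from a gate whose output is always $0$.

The record is then computed with $O(w\ell)=O(w^2)$ additions and multiplications in $\F$, each of which is one gate with $2h$ inputs. Another $O(w)$ gates with at most $h+1$ inputs test the tag and set the pointer and the level to zero if the test fails. These gates do not depend on $(X,Y)$. We have $s=w\log K$, $s'=\log K$, and
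\[
\sum_gd_g=O(w^2\log K),\qquad\sum_g2^{d_g}=O(wK+w^2\sqrt K)=O(wK).
\]
Lemma \ref{lem_game} gives games with $O(w^2\log K)$ resources and at most $c_2wK$ players, for an absolute constant $c_2\ge1$.

Let $K$ be the largest power of $16$ with $c_2wK\le k$. For large $k_0$ we have $K\ge\sqrt k$, so $K$ is large and $w\le\log K$. Place the players of Bob's gates in $U_B$ and all other players of the construction in $U_A$. Let every remaining player choose between two new resources, and add unused resources until there are $m$. All added resources have slope $1$. This is possible if $c_1$ is large, and (i) follows from Lemma \ref{lem_game}(ii).

To obtain (ii), replace each slope $\alpha_r$ by $(n+1)^m\alpha_r+(n+1)^{r-1}$. Given the actions of the others, the difference between a player's two costs was $\sum_r\alpha_r\delta_r$, for a nonzero integer vector $\delta$ with $|\delta_r|\le n$. It is now
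\[
(n+1)^m\sum_r\alpha_r\delta_r+\sum_r(n+1)^{r-1}\delta_r.
\]
The last sum is nonzero and has absolute value less than $(n+1)^m$. So all ties disappear and all strict preferences are preserved. Every pure NE of the new game is therefore strict and is a pure NE of the old game.

The selector and the registers belong to $U_A$. By Lemma \ref{lem_game}(i), a protocol as in (iii) lets Alice output a solution of the hidden list problem with probability at least $1/2$. By Lemma \ref{lem_list}, its cost is $\Omega(wK\cdot K^{-1/w})$. This is $\Omega(k^{1-1/w})$, since $wK\ge k/(16c_2)$ and $K\le k$. \hfill\IEEEQED

\section{Total Communication on an Arbitrary Network}\label{sec_total}

\subsection{Centralization}

Let $\dist$ denote distance in $G$, and define
\[
\sigma(G):=\min_v\sum_u\dist(u,v).
\]

\begin{algorithm}\label{alg_central}
(i) Fix a node $v$ that attains $\sigma(G)$ and a shortest-path tree rooted at $v$.

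(ii) Each player's two actions, written with $2m$ bits, are relayed to $v$ along the tree.

(iii) The node $v$ computes a minimizer of $\Phi$ and returns one bit to each player.
\end{algorithm}

This finds an equilibrium with $(2m+1)\sigma(G)$ bits. It runs in $2n$ rounds with messages of at most $2m$ bits. To see this, order the other players by depth and time the $j$-th description to reach $v$ in round $j$, moving one hop per round. The replies use the reverse schedule.

\subsection{Near-Optimality of Centralization}

\begin{theorem}\label{thm_total}
Suppose Assumption \ref{a_network} holds and $n$ exceeds an absolute constant. Let $w\ge2$ be an integer and let $m\ge c_1w^2\log n$. If an algorithm finds an equilibrium in $T$ rounds with $C$ bits, then
\[
C=\Omega\!\left(\frac{\sigma(G)}{n^{1/w}\,\log n\,\log(nT)}\right).
\]
\end{theorem}

Take $w=\lceil\log n\rceil$ and $m=\lceil c_1w^2\log n\rceil=\Theta(\log^3n)$. If $T$ is bounded by a fixed polynomial in $n$, the theorem gives $C=\Omega(\sigma(G)/\log^2n)$, with a constant depending on the polynomial. Among such algorithms, Algorithm \ref{alg_central} is thus optimal on every connected network up to a factor $O(\log^5n)$.

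\begin{remark}
Some dependence on $T$ is unavoidable. With exponentially many rounds, a player can encode a whole message in the time at which she sends a single bit.
\end{remark}

To prove Theorem \ref{thm_total}, we place the two groups of Theorem \ref{thm_main} far apart. Let $\mu(G)$ be the maximum of $|U_A|\dist(U_A,U_B)$ over disjoint nonempty node sets of equal size. Note that $\mu(G)\ge\lfloor n/2\rfloor\ge n/3$ for $n\ge2$. The next lemma uses the ball-growing argument of \cite{Awerbuch}.

\begin{lemma}\label{lem_far}
Every connected graph with $n\ge2$ nodes satisfies $\sigma(G)=O(\mu(G)\log n)$.
\end{lemma}

\begin{IEEEproof}
Write $\mu=\mu(G)$ and $\Delta=\lceil6\mu/n\rceil$, so that $n\Delta\le9\mu$. Any two disjoint sets of at least $n/6$ nodes are at distance at most $\Delta$.

Repeat the following until no nodes remain. Pick a remaining node $v$, and let $B_j$ be the set of remaining nodes within distance $j\Delta$ of $v$ in $G$. Take the least $j\ge0$ with $|B_{j+1}|\le2|B_j|$, which satisfies $j\le\log n$. Declare $B_j$ a cluster and remove $B_{j+1}$.

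The clusters cover at least $n/2$ nodes and are at mutual distance greater than $\Delta$. If each had fewer than $n/6$ nodes, we could group them into two sets of at least $n/6$ nodes, which is impossible. So some cluster $Z$, with center $v$, has at least $n/6$ nodes.

For $j\ge1$, let $n_j$ be the number of nodes at distance at least $j$ from $Z$. Then $jn_j/6\le j\min\{n_j,|Z|\}\le\mu$. Hence
\[
\sum_u\dist(u,v)\le n\Delta\log n+\sum_{j=1}^nn_j\le9\mu\log n+6\mu(1+\ln n).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_total}]
Let $U_A,U_B$ attain $\mu(G)=k\delta$, where $k$ is their size and $\delta$ their distance. We have $k\ge k_0$ when $n$ is large. Otherwise $\delta\ge n/(3k_0)$, and the first and last thirds of a shortest path between the two sets would give $\mu(G)=\Omega(\delta^2)$, which exceeds $k\delta$. So we may use the games of Theorem \ref{thm_main} for these two sets.

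For $1\le j\le\delta$, let $Z_j=\{u:\dist(u,U_A)<j\}$. Each $Z_j$ contains $U_A$ and avoids $U_B$. No edge leaves two different sets $Z_j$. Alice and Bob choose $j$ uniformly at random. Alice simulates the players in $Z_j$ and Bob simulates the rest, which is possible by Theorem \ref{thm_main}(i).

The expected number of bits that cross the chosen cut is at most $C/\delta$. The parties abort if it would exceed $6C/\delta$, which has probability at most $1/6$. Alice thus obtains her part of a pure NE with probability at least $2/3-1/6=1/2$. If $6C/\delta<1$, she could do so with no communication, by assuming that the cut is silent. Theorem \ref{thm_main} rules this out, so $6C/\delta\ge1$.

Silent rounds are skipped as follows. Each party announces the next round in which its side would send across the cut if it received nothing further, or announces that there is no such round. Both advance to the earlier announced round and exchange its messages, labeled by edge and length. Each such exchange carries at least one bit of the algorithm. The protocol therefore has cost $O((C/\delta)\log(nT))$. By Theorem \ref{thm_main},
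\[
C\log(nT)=\Omega(\delta k^{1-1/w})=\Omega(\mu(G)\,n^{-1/w}),
\]
and Lemma \ref{lem_far} completes the proof.
\end{IEEEproof}

\section{The Number of Rounds}\label{sec_rounds}

\subsection{Learning from the Congestion Vector}

In a \emph{learning rule with congestion feedback}, the players have the knowledge and power described in Assumption \ref{a_network}, but they send no messages. Instead, all of them observe the exact congestion vector after each round. This covers JSFP with inertia, best response to any forecast formed from past congestion, and all payoff-based rules. It also covers rules in which players use their actions as signals.

\begin{theorem}\label{thm_learning}
Suppose $n$ exceeds an absolute constant, $w\ge2$ is an integer, and $m\ge c_1w^2\log n$. A learning rule with congestion feedback that finds an equilibrium in $T$ rounds has
\[
T=\Omega\!\left(\frac{n^{1-1/w}}{m\log n}\right).
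\]
Conversely, for all $n$ and $m$, some such rule finds an equilibrium in $n+2$ rounds.
\end{theorem}

For $w=\lceil\log n\rceil$ and $m=\lceil c_1w^2\log n\rceil$, the lower bound is $\Omega(n/\log^4n)$.

\begin{IEEEproof}
Apply Theorem \ref{thm_main} with $k=\lfloor n/2\rfloor$. Bob simulates $U_B$ and Alice simulates all other players. In each round they exchange the congestion vectors of their own players, which takes $O(m\log n)$ bits. This gives the lower bound.

For the converse, let every player $i$ play $a_i^0$ in round $1$. In round $i+1$, only player $i$ deviates to $a_i^1$. All players then know the effect of every switch on the congestion vector, so they know $\Phi$. In round $n+2$ they play its lexicographically first minimizer.
\end{IEEEproof}

\subsection{Networks with a Bottleneck}

\begin{theorem}\label{thm_bottleneck}
Suppose Assumption \ref{a_network} holds, and let $n,w,m$ be as in Theorem \ref{thm_total}. Suppose the nodes can be split into two sets of at least $n/4$ nodes, joined by $e$ edges. An algorithm with messages of at most $B\ge1$ bits that finds an equilibrium in $T$ rounds has
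\[
T=\Omega\!\left(\frac{n^{1-1/w}}{eB}\right).
\]
\end{theorem}

\begin{IEEEproof}
Apply Theorem \ref{thm_main} with $k=\lceil n/4\rceil$ and with $U_A,U_B$ on opposite sides. Alice and Bob simulate one side each, using $O(eB)$ bits per round.
\end{IEEEproof}

\section{The Threshold and Some Example Networks}\label{sec_examples}

With few resources, aggregation does save communication. Call the ordered pair $(a_i^0,a_i^1)$ the \emph{type} of player $i$. There are at most $4^m$ types.

\begin{algorithm}\label{alg_types}
(i) The number of players of each type is summed along a shortest-path tree.

(ii) The root computes, for each type, how many players take their second action in some minimizer of $\Phi$.

(iii) Starting at the root, each node divides its quota for each type between itself and the subtrees of its children.
\end{algorithm}

This sends $O(4^m\log n)$ bits per link. If the types are pipelined, it takes $O(D+4^m)$ rounds with messages of $\lceil\log(n+1)\rceil$ bits, where $D$ is the diameter. For $m=o(\log n)$, each link thus carries $n^{o(1)}$ bits.

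The exponential dependence on $m$ is necessary. For large $m\le\log n$, Theorem \ref{thm_main} with $w=2$ and $k=\min\{\lfloor n/2\rfloor,\lfloor2^{m/(4c_1)}\rfloor\}$ gives a lower bound of $2^{\Omega(m)}$ bits across a balanced cut. If $m=\omega(\log n)$, we may let $w\to\infty$, and the bound becomes $n^{1-o(1)}$. Table \ref{tab} lists the consequences for some networks.

\begin{table}[h]
\centering
\caption{Worst-case cost of finding an equilibrium in binary linear congestion games, for $m\le n^{o(1)}$}
\label{tab}
\begin{tabular}{llll}
\toprule
Network & Measure & $m=o(\log n)$ & $m=\omega(\log n)$\\
\midrule
Line or ring & Total bits, polynomially many rounds & at most $n^{1+o(1)}$ & $n^{2\pm o(1)}$\\
Square grid & Total bits, polynomially many rounds & at most $n^{1+o(1)}$ & $n^{3/2\pm o(1)}$\\
Star & Total bits, polynomially many rounds & at most $n^{1+o(1)}$ & $n^{1\pm o(1)}$\\
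Complete binary tree & Rounds, messages of $\Theta(m\log n)$ bits & at most $n^{o(1)}$ & $n^{1\pm o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds come from Algorithms \ref{alg_central} and \ref{alg_types}, and the lower bounds from Theorems \ref{thm_total} and \ref{thm_bottleneck}. The last row allows messages as long as a congestion vector. On that network, the players can compute the exact congestion vector and check whether they are at a pure NE in $O(\log n)$ rounds. Above the threshold, finding one takes $n^{1-o(1)}$ rounds in the worst case.

\section{Conclusion}\label{sec_conclusion}

For congestion games with public linear costs, two actions per player, and a suitable number $\Theta(\log^3n)$ of resources, we have determined the worst-case total communication needed to find an exact pure NE in polynomially many rounds. The answer holds on every connected network, up to a polylogarithmic factor, and it is the cost of centralization. Short messages, such as those of distributed JSFP, therefore cannot give a substantial worst-case saving in this class.

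The hard games have slopes of very different magnitudes, and we make no claim about approximate equilibria or typical instances. It also remains open how many rounds are needed on networks without a small balanced cut, such as bounded-degree expanders.

\section*{Appendix}

We prove Lemma \ref{lem_hidden}. The proof combines the density-restoring partition of \cite{GLMWZ,GPW} with the standard bound on the bias of an inner product \cite{CG}. Both are proved below in the form that we need.

The \emph{density} of $\mathcal X\subseteq\Lambda^W$ is $|\mathcal X|/|\Lambda|^{|W|}$. Call a nonempty $\mathcal X$ \emph{spread outside} $J\subseteq W$ if, for $X$ uniform in $\mathcal X$, the restriction $X_J$ is constant and
\[
\Pr(X_{J'}=x)\le(2/|\Lambda|)^{|J'|}\qquad\text{for all }J'\subseteq W\setminus J\text{ and }x\in\Lambda^{J'}.
\]

\begin{lemma}\label{lem_partition}
Every subset of $\Lambda^W$ can be partitioned into a remainder of density less than $2^{-2C}$ and pieces that are each spread outside some set of at most $2C$ cells.
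\end{lemma}

\begin{IEEEproof}
Suppose the current remainder has density at least $2^{-2C}$, and let $X$ be uniform in it. Choose an inclusion-maximal $J$ for which some $x$ satisfies $\Pr(X_J=x)\ge(2/|\Lambda|)^{|J|}$. Such a set exists because the empty set qualifies. Remove the piece $\{X_J=x\}$ from the remainder. By maximality, this piece is spread outside $J$. Its density is at least $2^{-2C}(2/|\Lambda|)^{|J|}$ and at most $|\Lambda|^{-|J|}$, so $|J|\le2C$. Repeat.
\end{IEEEproof}

\begin{lemma}\label{lem_uniform}
Let $X$ and $Y$ be independent and uniform in sets that are spread outside $J_X$ and $J_Y$, respectively. If an address $I\subseteq W$ is not contained in $J_X\cup J_Y$, then for every $s\in\F^\ell$,
\[
\Pr(\rho(I)=s)\ge(1-K^{-2})\,q^{-\ell}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character. Let $\theta\in\F^\ell$ have $|\theta|\ge1$ nonzero components. Consider the matrix $A$ with entries $\chi(\langle\theta,\rho(I)\rangle)$, whose rows are indexed by $X_{I\setminus J_X}\in\Lambda^{I\setminus J_X}$ and whose columns are indexed by $Y_{I\setminus J_Y}\in\Lambda^{I\setminus J_Y}$. Let its size be $n_X\times n_Y$.

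The matrix $A$ is a tensor product of sign matrices, one for each cell of $I$. The spectral norm of a sign matrix is at most the square root of its number of entries. Now take a cell of $I$ outside $J_X\cup J_Y$. By \eqref{eq_value}, for each $\lambda$ with $\theta_\lambda\ne0$, the matrix of this cell has the tensor factor
\[
\big(\chi(\theta_\lambda\langle x,y\rangle)\big)_{x,y\in\F^{34}}.
\]
This factor has orthogonal rows, so its norm is $q^{17}$, compared with the general bound $q^{34}$. It follows that
\[
\|A\|\le\sqrt{n_Xn_Y}\;q^{-17|\theta|}.
\]

The probability vector of $X_{I\setminus J_X}$ has entries at most $2^w/n_X$, so its Euclidean norm is at most $\sqrt{2^w/n_X}$. The same holds for $Y$ with $n_Y$. By independence,
\[
\big|\mathbb E\,\chi(\langle\theta,\rho(I)\rangle)\big|\le2^wq^{-17|\theta|}.
\]
Recall that $2^w\le K$ and $q^{16}=K^4$, and that $2\ell\le K$ because $K$ is large. Fourier inversion gives
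\[
\big|q^\ell\Pr(\rho(I)=s)-1\big|\le2^w\sum_{\theta\ne0}q^{-17|\theta|}\le K\big((1+K^{-4})^\ell-1\big)\le2\ell K^{-3}\le K^{-2}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem_hidden}]
Each of the at most $2^C$ transcripts corresponds to a product set in $\Lambda^W\times\Lambda^W$. Partition both factors by Lemma \ref{lem_partition}. This refines the transcript partition into product sets, which we call \emph{blocks}. It is enough to bound the distance between the two laws of $(I,\text{block})$.

Call a pair $(I,\mathcal B)$ \emph{good} if the block $\mathcal B$ is a product of two pieces, spread outside sets $J_X$ and $J_Y$, and $I\not\subseteq J_X\cup J_Y$.

Under $P_0$, the blocks that involve a remainder have total probability at most $2^C\cdot2\cdot2^{-2C}\le K^{-2}$. For any other block, let $F_j$ be the number of cells of $J_X\cup J_Y$ in array $j$, so that $\sum_jF_j\le4C$. Under $P_0$ the address is independent of the block. By the inequality of arithmetic and geometric means,
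\[
\Pr(I\subseteq J_X\cup J_Y)\le\prod_{j=1}^w\frac{F_j}{K/2}\le\left(\frac{8C}{wK}\right)^w.
\]
So the pairs that are not good have $P_0$-probability at most $(8C/(wK))^w+K^{-2}$.

Given $I$, the record $\rho(I)$ is exactly uniform under $P_0$. For a good pair, Lemma \ref{lem_uniform} therefore gives
\[
P_1(I,\mathcal B)=P_0(I,\mathcal B)\;q^\ell\,P_0\big(\rho(I)=s\mid I,\mathcal B\big)\ge(1-K^{-2})\,P_0(I,\mathcal B).
\]
The total variation distance is the sum of the positive parts of $P_0-P_1$ over all pairs. Good pairs contribute at most $K^{-2}$, and the other pairs contribute at most their $P_0$-probability. Adding the two bounds proves the lemma.
\end{IEEEproof}

\end{document}
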